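# INERTIA AND THE CONTINUITY OF BAYESIAN LEARNING UNDER IMPRECISE PERCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vega-Redondo [1992] studies an agent whose perception of an action becomes less precise with its distance from the status quo. He requires learning to be continuous and, to this end, is prepared to give up Bayes Rule. This paper asks when that sacrifice is needed. For Gaussian perceptions whose variance grows as a power $\alpha\in(0,2)$ of distance, Bayes Rule is continuous on the perceptions it generates if, and only if, $\alpha\le1$. This is also the exact condition for the static model to produce inertia. The reason is a sharp inequality, valid in every dimension $m$: for $\alpha\le 1$, a surprise about one action never shifts the expected outcome of another by more than the size of the surprise. The inequality also makes optimal discounted experimentation tractable in this range. If the true outcome function is Lipschitz with a single quadratic peak, and any initial bias is smooth, a far-sighted agent converges to the optimum but accumulates over $T$ periods a loss of exact order $T^{1-2\alpha/(m(4-\alpha))}$.

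## 1. INTRODUCTION

In the model of Vega-Redondo [1992, 1993], an agent knows the outcome of her current action and perceives other actions with an imprecision that grows with distance. If she is risk averse, she may stay put although better actions lie arbitrarily close. The dynamic version of the model imposes four axioms on learning. One of them is continuity, which Bayes Rule can violate when outcomes are observed exactly. This is why the learning allowed there is non-Bayesian.

The rate at which imprecision grows plays no role in that discussion. My purpose is to find out whether the conflict between continuity and Bayes Rule arises for the perceptions that generate inertia. I address the question for Gaussian perceptions, and then use the answer to study the dynamics.

Firstly, I show that continuity of Bayes Rule *requires* inertia. Conversely, Bayes Rule is continuous whenever the variance of perceptions is a Euclidean distance between characteristics of the actions. If variance is a power of distance, these two statements meet: inertia and continuous Bayesian learning are equivalent. Both occur exactly when the power is at most one. The main step is to prove that, under Euclidean diversity, Bayesian updating never amplifies a surprise, whatever the number and location of the actions already tried.

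Secondly, I turn to the speed of learning. Vega-Redondo [1992, Theorem 2] finds that any degree of foresight leads to full optimality if all the outcome functions that the agent contemplates are smooth and quasi-concave. The Gaussian perceptions that generate inertia are far from smooth. I show that, for power diversity, foresight still leads to a local optimum when the true function is Lipschitz and the initial bias is smooth. For a single peak of given order, I determine the exact growth rate of the loss incurred along the way. For unbiased perceptions of a quasi-concave and sufficiently flat function, I also bound the time for which inertia survives when foresight is slight.

The analysis has precedents in three strands of literature.

In economics, Aghion, Bolton, Harris & Jullien [1991] study the limits of optimal experimentation, and I use their device of a small local trial. Brownian outcome functions were introduced by Callander [2011] for myopic agents on the line. Garfagnini & Strulovici [2016] allow two-period lives, and Urgun & Yariv [2025] study contiguous search. Here the agent lives forever, may try any action, and chooses in any dimension.

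Concerning the stability of Gaussian conditioning, LaGatta [2010] studies continuity in the data, for a fixed prior and a fixed set of observed points. The axiom considered here lets all three vary. The updating coefficients that I bound are known as kriging weights, or cardinal functions. De Marchi & Schaback [2010] bound them for well-spread points. The closest result I know for arbitrary configurations is due to Mayboroda & Maz'ya [2009], whose estimates for polyharmonic Green functions include the analogue of the case $\alpha=1$ in odd dimensions, with constants that depend on the dimension. Theorem 1 below gives the best constant, one, in all dimensions at once. Its proof starts from a discrete version of the weighted energy method of Maz'ya [2002].

Finally, Bull [2011] and Iwazaki [2025] obtain worst-case loss rates for prescribed algorithms under Gaussian priors and exact observations. The rate found here concerns the agent's own optimal rule, and it is two-sided for each admissible outcome function. The counting argument behind its upper bound is the one used in optimistic optimization (Munos [2011]).

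Section 2 describes the model, Section 3 deals with continuity, and Section 4 with the dynamics. Section 5 is a summary. Proofs are collected in an Appendix.

## 2. A BRIEF REVIEW OF THE MODEL

The choice set $\Gamma\subset\mathbb R^m$ is compact and convex, with non-empty interior. Let $\Xi$ be the space of continuous real functions on $\Gamma$, with the supremum norm $\|\cdot\|$. The true outcome function is $\hat\psi\in\Xi$, and the initial status quo is $x_0\in\Gamma$. To accommodate Gaussian perceptions, outcomes range over $\mathbb R$ instead of $[0,1]$. Throughout, $Z$ is a standard normal variable and the utility function $V$ satisfies:

**(RA) Risk Aversion:** *$V$ is twice continuously differentiable, with $0<v_1\le V'\le v_2$ and $-v_3\le V''<0$ for some constants $v_1,v_2,v_3$.*

Diversity is measured by $d(x,y)=\gamma(|x-y|)$, where $\gamma$ is continuous and strictly increasing, with $\gamma(0)=0$. Seen from a status quo $x$, the outcome of $y$ is normal with mean $\hat\psi(y)$ and variance $d(x,y)$. Thus $x$ is *status-quo optimal*, or *q-optimal*, if

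$$V(\hat\psi(x))\ \ge\ E\,V\big(\hat\psi(y)+\sqrt{d(x,y)}\,Z\big)\quad\text{for all }y\in\Gamma. \tag{1}$$

**Definition 1:** *The diversity function is* **inertial** *if some continuously differentiable $\hat\psi$ has an interior q-optimal action at which its gradient is not zero.*

Learning requires a joint perception of all actions. I assume:

**(G) Gaussian Perceptions:** *There is a centered Gaussian random function $\xi$ in $\Xi$ with $\xi(x_0)=0$ and $E[\xi(x)-\xi(y)]^2=d(x,y)$. Its support consists of all the functions in $\Xi$ that vanish at $x_0$.*

The leading case is *power diversity*, $\gamma(r)=r^\alpha$ with $0<\alpha<2$, for which $\xi$ is the fractional Brownian field. The initial perception $\lambda_0$ is the law of $\mu+\xi$, where $\mu\in\Xi$ and $\mu(x_0)=\hat\psi(x_0)$. It is *unbiased* if $\mu=\hat\psi$.

Given a finite set $S\subset\Gamma$ containing $x_0$, let

$$\xi_S=\xi-E[\xi\mid \xi(p),\,p\in S],\qquad K_S(x,y)=E[\xi_S(x)\xi_S(y)],\qquad \sigma_S(x)=\sqrt{K_S(x,x)}.$$

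The function $\xi_S$ is the image of $\xi$ under a continuous projection onto the functions that vanish on $S$. By (G), its support consists of all such functions. In particular, $\sigma_S(x)>0$ for $x\notin S$.

For $f\in\Xi$, write $(S,f)$ for the law of $f+\xi_S$. Let $\Lambda$ be the set of all these perceptions, with the topology of weak convergence. Define

$$\ell_S(x,y)=K_S(x,y)/K_S(x,x)\ \text{ if }x\notin S,\qquad \ell_S(x,y)=0\ \text{ if }x\in S.$$

If the agent holds $\lambda=(S,f)$, tries $x$, and the outcome function is $\psi\in\operatorname{supp}\lambda$, Bayes Rule yields

$$\mathbf B(\lambda,x,\psi)=\Big(S\cup\{x\},\ f+[\psi(x)-f(x)]\,\ell_S(x,\cdot)\Big). \tag{2}$$

Thus $\ell_S(x,y)$ is the change in the expected outcome of $y$ per unit of surprise at $x$.

The axioms that Vega-Redondo [1992] imposes on a learning mechanism are, in brief, the following.

**(A.1)** *The support of the perception contains the truth and excludes every function contradicted by past observations.*

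**(A.2)** *Outcomes are initially perceived as in the static model. At each date $t$, they are perceived at least as precisely, in the sense of second order stochastic dominance, as they would be from the status quo $x_t$ alone.*

**(A.3)** *The revised perception is jointly continuous in $(\lambda,x,\psi)$.*

**(A.4)** *Perceptions form a martingale.*

Rule (2) satisfies (A.1) and (A.4). It also satisfies (A.2) if $\lambda_0$ is unbiased, since the mean then remains equal to $\hat\psi$ and the variance at $y$ is at most $d(x_t,y)$. The issue is (A.3). I require it on the domain of (2), that is, for $\lambda\in\Lambda$, $x\in\Gamma$ and $\psi\in\operatorname{supp}\lambda$.

## 3. CONTINUITY OF LEARNING

Consider the following condition.

**(E) Euclidean Diversity:** *There is a map $\varphi$ from $\Gamma$ into a Hilbert space such that $d(x,y)$ is the distance between $\varphi(x)$ and $\varphi(y)$.*

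One may view $\varphi(x)$ as the vector of characteristics of action $x$. By Schoenberg [1938], power diversity satisfies (E) when $\alpha\le1$.

**Theorem 1:** *Assume (G) and (E). Then, for every finite $S\ni x_0$ and all $x,y\in\Gamma$,*

$$|\ell_S(x,y)|\le1. \tag{3}$$

**Proof:** See the Appendix.

On the line with $\alpha=1$, the coefficients are those of linear interpolation and (3) is evident. In higher dimensions there is no such formula and, as Example 1 shows, the coefficients may be negative. The proof uses neither the dimension nor the isotropy of $d$. It applies to any Gaussian field with linearly independent increments whose variances satisfy (E).

**Theorem 2:** *Assume (RA) and (G).*

*(i) The diversity function is inertial if, and only if, $\liminf_{r\to0}\gamma(r)/r>0$.*

*(ii) If Bayes Rule satisfies (A.3), the diversity function is inertial.*

*(iii) If (3) always holds, and hence if (E) holds, Bayes Rule satisfies (A.3).*

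*Consequently, under power diversity, the following are equivalent: inertia; continuity of Bayes Rule; inequality (3); and $\alpha\le1$.*

**Proof:** See the Appendix.

The intuition for (ii) is simple. Inertia arises when the risk premium of a small step is at least of the same order as its length. If variance grows more slowly than that, the agent believes that the outcome function has persistent local trends. She then extrapolates a tiny surprise at a nearby action into a large revision about distant ones, and this breaks continuity. What is not obvious is that, under (E), no configuration of past trials can produce a similar leverage. That is the content of Theorem 1.

For unbiased perceptions and $\alpha\le1$, therefore, Bayes Rule itself satisfies all of (A.1) to (A.4). For $\alpha>1$, it cannot be made continuous by changing it on null sets. Indeed, for given $\lambda$ and $x$, formula (2) is continuous in $\psi$, so any continuous version coincides with it on $\operatorname{supp}\lambda$.

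**Remark 1: The domain of the axioms**

Some restriction on the perceptions allowed is unavoidable. Suppose that exact observation, continuity and the martingale property were required at every Borel measure on $\Xi$. Let $\lambda$ be supported on finitely many functions, including $\psi$, with distinct values at $x$. The martingale property confines the revised perception to those functions, and exact observation then makes it the point mass at $\psi$. Such triples $(\lambda,x,\psi)$ are dense. By continuity, a single trial would always reveal the whole outcome function.

**Example 1: Both bounds in (3) are sharp**

Take $\alpha=1$. On the line, $\ell_{\{x_0\}}(x,y)=1$ whenever $x_0<x<y$.

For the lower bound, let $e_0,\dots,e_n$ be an orthonormal basis of $\mathbb R^{n+1}$. Put $x=0$ and $y=Re_0$, and let $S$ consist of the points $p_i=(e_0+\sqrt8\,e_i)/3$, $i=1,\dots,n$. The increments $\xi(p_i)-\xi(x)$ have variance $1$ and covariances $1/3$. As $R\to\infty$, their covariance with $\xi(y)-\xi(x)$ tends to $2/3$. Each of them thus receives a limit weight of $2/(n+2)$ in the forecast of that increment, so that

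$$\ell_S(x,y)\longrightarrow-\frac{n-2}{n+2}.$$

The coefficients are unaffected by rescaling, so the configuration fits in any ball. In high dimension, good news about one action can be almost equally bad news about another.

**Example 2: The triangle inequality cannot replace (E)**

Let the actions be the vertices of the cube $\{0,1\}^n$, and let $\xi(y)=\sum_i y_iZ_i$ with independent standard normal $Z_i$. The variance of an increment is the city-block distance. But

$$\xi(1,\dots,1)=\sum_{i=1}^n\xi(e_i)-(n-1)\,\xi(0),$$

and this identity also holds after adding a constant to $\xi$. Once the unit vectors have been tried, a surprise at the origin is therefore amplified by a factor $n-1$.

## 4. LEARNING DYNAMICS

Assume from now on that diversity is of the power type with $0<\alpha\le1$, and that the agent learns by (2). She maximizes $(1-\delta)E\sum_{t\ge1}\delta^{t-1}V(\psi(x_t))$, with $0<\delta<1$. Put $h_S(x,\cdot)=\sigma_S(x)\ell_S(x,\cdot)$. Her value function solves

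$$W(S,f)=\max_{x\in\Gamma}\Big\{(1-\delta)\,EV\big(f(x)+\sigma_S(x)Z\big)+\delta\,EW\big(S\cup\{x\},\,f+Zh_S(x,\cdot)\big)\Big\}. \tag{4}$$

An *optimal rule* is any rule that selects a maximizer in (4) at every perception. Such rules exist (Lemma 2 in the Appendix). Together with $\hat\psi$, each of them generates a path $x_1,x_2,\dots$ Consider two conditions.

**(S)** *$\hat\psi$ is Lipschitz, and $\hat\psi-\mu$ is the restriction to $\Gamma$ of an infinitely differentiable function.*

**(R)** *$\hat\psi$ has a unique local maximizer $x^*$ in $\Gamma$. For some $\kappa\ge1$, the difference $\hat\psi(x^*)-\hat\psi(x)$ lies between two positive multiples of $|x-x^*|^\kappa$ on $\Gamma$.*

Condition (S) covers unbiased perceptions of any Lipschitz function, as well as flat initial expectations about a smooth one. In (R), $\kappa=2$ is an ordinary peak and $\kappa=1$ is a kink. Define the cumulative loss

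$$\mathcal L_T=\sum_{t=1}^T\big[V(\hat\psi(x^*))-V(\hat\psi(x_t))\big].$$

**Theorem 3:** *Assume (RA), (S), $0<\alpha\le1$ and $0<\delta<1$. Under every optimal rule:*

*(i) Every limit point of $\{x_t\}$ is a local maximizer of $\hat\psi$ in $\Gamma$.*

*(ii) If (R) also holds, then $x_t\to x^*$. Moreover, let*

$$\beta=\frac{\alpha\kappa}{m(2\kappa-\alpha)}. \tag{5}$$

*For large $T$, the loss $\mathcal L_T$ lies between two positive multiples of $T^{1-\beta}$. The exception is the case $m=\alpha=\kappa=1$, where $\beta=1$ and $T^{1-\beta}$ is replaced by $\log T$.*

**Proof:** See the Appendix.

Thus limit optimality conceals an unbounded loss. For Brownian perceptions on the line and an ordinary peak, the loss is of order $T^{1/3}$. The exponent depends on neither patience nor risk aversion.

The argument runs as follows. By Theorem 1, the informational value of a trial is at most proportional to its standard deviation. The option of keeping a good result is worth at least a multiple of that standard deviation, while the risk premium is only of second order. Up to constants, then, the agent acts as an optimist who adds a bonus to each action according to its distance from those she has tried. She keeps filling in a shrinking neighborhood of the peak, and (5) records how many trials this takes.

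The last result concerns the contrast between $\delta=0$ and $\delta>0$. Denote the novelty of the $t$-th action by $\eta_t=\min_{s<t}|x_t-x_s|$.

**Theorem 4:** *Assume (RA), $0<\alpha\le1$ and $\mu=\hat\psi$. Let $\hat\psi$ be quasi-concave, with a Lipschitz constant below a positive threshold that depends only on $V$, $\alpha$, $\Gamma$ and $\hat\psi(x_0)$. Then every action is q-optimal.*

*Further, let $x^*$ maximize $\hat\psi$, fix $0<\varepsilon<|x_0-x^*|$, and let $T_\delta$ be the first date at which $|x_t-x^*|\le\varepsilon$. There are constants $c,C>0$ such that, for all small $\delta>0$ and every optimal rule,*

$$c\,\delta^{2/\alpha}\le\eta_t\le C\,\delta^{2/\alpha}\quad(1\le t\le T_\delta),\qquad c\,\delta^{-2/\alpha}\le T_\delta\le C\,\delta^{-2m/\alpha}. \tag{6}$$

**Proof:** See the Appendix.

A little foresight thus turns inertia into incrementalism. On the line, the transition lasts for a time of exact order $\delta^{-2/\alpha}$.

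## 5. SUMMARY

For Gaussian perceptions with power diversity, continuity conflicts with Bayes Rule exactly when the static model produces no inertia. When there is inertia, Bayesian learning never amplifies a surprise and, under (S) and (R), takes a far-sighted agent to the optimum at a cost whose order can be computed exactly.

Two gaps remain. For a general function $\gamma$, Theorem 2 gives one necessary and one sufficient condition for continuity, but not a characterization. For $m>1$, the two bounds on $T_\delta$ in (6) do not match.

## APPENDIX

**Proof of Theorem 1:**

The claim is trivial unless $x$ and $y$ are distinct and outside $S$. In that case, write

$$A=K_S(x,x),\qquad B=K_S(y,y),\qquad \chi=K_S(x,y),\qquad \ell=\chi/A.$$

By (G), $AB>\chi^2$, so that $B-\ell\chi>0$.

*Step 1: A weighted inequality.* For $p,q\in P\equiv S\cup\{y\}$, put $\zeta_p=\xi(p)-\xi(x)$, $a_p=d(p,x)$, $\phi_p=\varphi(p)-\varphi(x)$, and

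$$k_{pq}=E\zeta_p\zeta_q=\tfrac12\big(a_p+a_q-d(p,q)\big).$$

The matrix $k$ is positive definite by (G). By (E), $d(p,q)^2=a_p^2+a_q^2-2\langle\phi_p,\phi_q\rangle$. Substituting $d(p,q)=a_p+a_q-2k_{pq}$ gives

$$(a_p+a_q)\,k_{pq}=k_{pq}^2+\tfrac12a_pa_q+\tfrac12\langle\phi_p,\phi_q\rangle.$$

Multiply by $w_pw_q$, sum, and discard the last term, which is non-negative. For every $w\in\mathbb R^P$, with $\tau=\sum_pa_pw_p$, we obtain

$$2\sum_pa_pw_p(kw)_p\ \ge\ \sum_{p,q}w_pw_qk_{pq}^2+\tfrac12\tau^2. \tag{7}$$

*Step 2: The choice of $w$.* Since $\xi(x_0)=0$, a conditional expectation given $S$ can be written as a combination of the $\xi(p)$, $p\in S$, with weights that add up to one. For any real $\theta$ and $\nu$, it follows that

$$\nu\,\xi_S(y)-\theta\,\xi_S(x)=\sum_pw_p\zeta_p,\qquad\text{where }\sum_pw_p=\theta\ \text{ and }\ w_y=\nu.$$

The left-hand side is uncorrelated with $\xi(p)$ for $p\in S$. Taking covariances with $\zeta_p$, we find that $(kw)_p=s$ for $p\in S$ and $(kw)_y=s+u$, where

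$$\begin{pmatrix}s\\u\end{pmatrix}=\Pi\begin{pmatrix}\theta\\\nu\end{pmatrix},\qquad \Pi=\begin{pmatrix}A&-\chi\\-\chi&B\end{pmatrix}.$$

Let $J$ be the $P\times2$ matrix whose columns are the vector of ones and the indicator of $y$. Then $J'w=(\theta,\nu)'$ and $kw=J\Pi(\theta,\nu)'$. Since $\theta$ and $\nu$ are arbitrary, $J'k^{-1}J=\Pi^{-1}$. Hence $Q=k^{-1/2}J\Pi^{1/2}$ has orthonormal columns.

*Step 3: Reduction to two dimensions.* Set $\nu=1$ and $\Delta=\operatorname{diag}(w)$. The double sum in (7) is the squared Frobenius norm of the symmetric matrix $X=k^{1/2}\Delta k^{1/2}$. It is therefore at least the squared norm of $Q'XQ$, which equals $\operatorname{tr}[(\Pi J'\Delta J)^2]$. Now

$$J'\Delta J=\begin{pmatrix}\theta&1\\1&1\end{pmatrix},\qquad \Pi J'\Delta J=\begin{pmatrix}s&A-\chi\\u&B-\chi\end{pmatrix}.$$

The left-hand side of (7) equals $2s\tau+2u\,d(x,y)$. Thus

$$2s\tau-\tfrac12\tau^2+2u\,d(x,y)\ \ge\ s^2+2u(A-\chi)+(B-\chi)^2.$$

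We have $2s\tau-\tau^2/2\le2s^2$. Moreover, $s=\theta A-\chi$ can take any real value, and $u=B-\ell\chi-\ell s$. Writing $e=d(x,y)-A+\chi$, we conclude that

$$s^2+2e\,(B-\ell\chi-\ell s)\ \ge\ (B-\chi)^2\quad\text{for all }s\in\mathbb R. \tag{8}$$

*Step 4: Conclusion.* Taking $s=0$ in (8) shows that $e\ge0$. Taking $s=\ell e$ and rearranging gives

$$(B-\chi-e)^2+(\ell^2-1)\,e^2+2eA\,\ell(\ell-1)\ \le\ 0.$$

Suppose that $|\ell|>1$. All three terms are then non-negative, which forces $e=0$ and $B=\chi$. But in that case $\ell=B/A>0$, while $B(1-\ell)=B-\ell\chi>0$ gives $\ell<1$. This is a contradiction. ∎

**Proof of Theorem 2:**

The argument uses a description of the topology of $\Lambda$.

**Lemma 1:** *$(S_n,f_n)\to(S,f)$ if, and only if, $f_n\to f$ and $K_{S_n}\to K_S$ uniformly.*

**Proof:** The function $\xi$ is the sum of $\xi_S$ and an independent centered Gaussian function. By Anderson's inequality (see Bogachev [1998]), $\xi_S$ gives at least as much probability as $\xi$ to each compact convex symmetric set. The laws of the $\xi_S$ are thus uniformly tight. The kernels $K_S$ are equicontinuous, because $E[\xi_S(x)-\xi_S(y)]^2\le d(x,y)$.

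Sufficiency follows from tightness and the convergence of the finite-dimensional distributions. Conversely, weak convergence of Gaussian laws implies pointwise convergence of means and covariances. It also yields compact sets $F$ and $F'$ that contain $f_n+\xi_{S_n}$ and $\xi_{S_n}$, respectively, with probability above $1/2$ for all $n$. Hence every $f_n$ lies in the compact set $F-F'$, and the convergence is uniform. ∎

(i) By Taylor's formula and (RA), for $a$ and $\sigma$ in given bounded sets there is $b>0$ such that

$$2b\,\sigma^2\ \le\ V(a)-EV(a+\sigma Z)\ \le\ v_3\sigma^2/2. \tag{9}$$

If the lower limit in (i) is positive, $d(x,y)$ exceeds a positive multiple of $|x-y|$ on $\Gamma$. By (9), every action then satisfies (1) for a linear $\hat\psi$ with a small non-zero slope.

Suppose instead that $\gamma(r_n)/r_n\to0$ for some $r_n\to0$. At an interior point with non-zero gradient, a step of length $r_n$ along the gradient raises $V\circ\hat\psi$ by an amount of order $r_n$. Its risk premium is at most $v_3\gamma(r_n)/2$. So (1) fails for large $n$.

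(ii) Write $\ell$ for $\ell_{\{x_0\}}$. I first claim that $\|\ell(x,\cdot)\|$ is bounded, by $N$ say, for $x$ near $x_0$. Otherwise, there are $x_n\to x_0$ with $N_n=\|\ell(x_n,\cdot)\|\to\infty$. Put

$$\psi_n(y)=\mu(y)+N_n^{-1}\min\{|y-x_0|/|x_n-x_0|,\,1\}.$$

Then $\psi_n\in\operatorname{supp}\lambda_0$ and $\psi_n\to\mu$. The mean of $\mathbf B(\lambda_0,x_n,\psi_n)$ is at distance one from $\mu$, whereas $\mathbf B(\lambda_0,x_0,\mu)=\lambda_0$. By Lemma 1, this contradicts (A.3).

Now fix a segment in $\Gamma$ of length $R>0$ that starts at $x_0$. Place $x$ and $y$ on it at distances $r$ and $jr$ from $x_0$, where $r$ is small and $j$ is an integer with $1\le j\le R/r$. Then

$$\ell(x,y)=\frac{\gamma(r)+\gamma(jr)-\gamma((j-1)r)}{2\gamma(r)}\le N.$$

Summing over $j$ gives $\gamma(R/2)\le2NR\,\gamma(r)/r$. By (i), diversity is inertial.

(iii) Let $((S_n,f_n),x_n,\psi_n)\to((S,f),x,\psi)$ within the domain of (2). Updating changes the mean as in (2), and it changes the covariance according to

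$$K_{S\cup\{x\}}(y,z)=K_S(y,z)-\sigma_S(x)^2\,\ell_S(x,y)\,\ell_S(x,z). \tag{10}$$

If $x\notin S$, then $\sigma_S(x)>0$ and, by Lemma 1, all the terms in (2) and (10) converge uniformly. If $x\in S$, then $\sigma_{S_n}(x_n)\to0$ and $\psi_n(x_n)-f_n(x_n)\to\psi(x)-f(x)=0$. By (3), the changes in mean and covariance tend uniformly to zero. In both cases Lemma 1 gives the required convergence.

Finally, under power diversity, $\alpha\le1$ implies (E). The stated equivalence then follows from Theorem 1, (iii), (ii) and (i), in this order. ∎

**Proof of Theorem 3:**

I use two standard facts about the fractional Brownian field. Put $H=\alpha/2$.

The first is local nondeterminism (Pitt [1978]). There is $c_0\in(0,1]$, depending only on $m$ and $\alpha$, such that

$$c_0\operatorname{dist}(y,S)^\alpha\le\sigma_S(y)^2\le\operatorname{dist}(y,S)^\alpha. \tag{11}$$

The second is that every smooth function $g$ with $g(x_0)=0$ can be written on $\Gamma$ as $g(y)=E[Y\xi(y)]$, for some $Y$ in the closed linear span of $\xi$. This holds because the field has spectral density proportional to $|\omega|^{-m-\alpha}$, while a smooth compactly supported extension of $g$ satisfies $\int|\omega|^{m+\alpha}|\hat g(\omega)|^2d\omega<\infty$. Since smooth functions are dense, this fact also gives the support property in (G).

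**Lemma 2:** *Equation (4) has a unique continuous solution with at most linear growth in $\|f\|$, and the maximum in (4) is attained. Moreover,*

$$|W(S,f)-W(S,f')|\le v_2\|f-f'\|,\qquad |W(S\cup\{x\},f)-W(S,f)|\le\frac{2v_2}{1-\delta}\,\sigma_S(x). \tag{12}$$

**Proof:** By Theorem 1, $\|h_S(x,\cdot)\|\le\sigma_S(x)$. As in the proof of Theorem 2(iii), the next perception in (4) is therefore continuous in $((S,f),x)$ for each value of $Z$. By dominated convergence and the compactness of $\Gamma$, the right-hand side of (4) defines an operator on continuous functions of linear growth, and the maximum is attained. For large $N$, this operator is a contraction in the norm $\sup|W|/(N+\|f\|)$.

The functions that satisfy (12) form a closed set containing zero. It is thus enough to check that the operator preserves (12). This is immediate for the first inequality.

For the second, let $x\notin S$ and consider any action $z$. Write

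$$\sigma=\sigma_S(z),\quad \sigma'=\sigma_{S\cup\{x\}}(z),\quad h=h_S(z,\cdot),\quad h'=h_{S\cup\{x\}}(z,\cdot),\quad g=h_S(x,\cdot).$$

By (10), $\sigma^2=\sigma'^2+g(z)^2$ and $\sigma h=\sigma'h'+g(z)g$. Hence $0\le\sigma-\sigma'\le|g(z)|\le\sigma_S(x)$. If $z\notin S$, then

$$\|h-h'\|\le\Big(1-\frac{\sigma'}{\sigma}\Big)\|h'\|+\frac{|g(z)|}{\sigma}\|g\|\le(\sigma-\sigma')+\|g\|\le2\sigma_S(x).$$

If $z\in S$, then $h=h'=0$. Now compare the maximands in (4), at action $z$, for the perceptions $(S,f)$ and $(S\cup\{x\},f)$. Since $E|Z|\le1$ and $\sigma_{S\cup\{z\}}(x)\le\sigma_S(x)$, they differ by at most

$$\Big[(1-\delta)v_2+2\delta v_2+\delta\frac{2v_2}{1-\delta}\Big]\sigma_S(x)\ \le\ \frac{2v_2}{1-\delta}\,\sigma_S(x).$$

The same bound holds for their maxima. ∎

**Lemma 3:** *Let $M=\max_{p\in S}f(p)$. If $x$ is optimal at $(S,f)$ and $y\in\Gamma$ is arbitrary, then*

$$W(S,f)\le EV\big(f(x)+\sigma_S(x)Z\big)+\frac{3\delta v_2}{(1-\delta)^2}\,\sigma_S(x), \tag{13}$$

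$$W(S,f)\ge V\big(\min\{M,f(y)\}\big)+\frac{\delta v_1}{\sqrt{2\pi}}\,\sigma_S(y)-\frac{v_3}{2}\,\sigma_S(y)^2. \tag{14}$$

**Proof:** By (12), the expected continuation value in (4) is at most $W(S,f)+3v_2\sigma_S(x)/(1-\delta)$. Substituting this and rearranging gives (13).

For (14), note that repeating the best known action shows that $W(S,f)\ge V(M)$ at every perception. Let $a=\min\{M,f(y)\}$ and $\sigma=\sigma_S(y)$. Trying $y$, and then repeating the best known action, yields at least

$$(1-\delta)\,EV(a+\sigma Z)+\delta\,EV\big(a+\sigma\max\{Z,0\}\big).$$

Now apply (9), $V'\ge v_1$ and $E\max\{Z,0\}=1/\sqrt{2\pi}$. ∎

Along the path of an optimal rule, let $(S_t,f_t)$ be the perception after date $t$. Write $W_t$, $M_t$ and $\sigma_t$ for the associated objects, and put $\rho_t(y)=\operatorname{dist}(y,S_t)$. Thus $\eta_{t+1}=\rho_t(x_{t+1})$. Below, $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.

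**Lemma 4:** *Under (S), there are $c,C,r>0$ such that, for all $t$ and all $y\in\Gamma$ with $\rho_t(y)\le r$,*

$$V(\hat\psi(y))+c\,\rho_t(y)^H\ \le\ W_t\ \le\ V(\hat\psi(x_{t+1}))+C\,\eta_{t+1}^H. \tag{15}$$

**Proof:** Write $\hat\psi-\mu=E[Y\xi(\cdot)]$. By the linearity of Gaussian conditioning,

$$\hat\psi(y)-f_t(y)=E[Y\xi_{S_t}(y)].$$

Given $\epsilon>0$, approximate $Y$ within $\epsilon$ in $L^2$ by a finite sum $\sum_jb_j\xi(z_j)$. We have $E[\xi(z_j)\xi_{S_t}(y)]=K_{S_t}(y,z_j)$, and Theorem 1 bounds this in absolute value by $\sigma_t(y)^2$. Hence, for all $t$ and $y$,

$$|\hat\psi(y)-f_t(y)|\le\epsilon\,\sigma_t(y)+C_\epsilon\,\sigma_t(y)^2,\qquad C_\epsilon=\sum_j|b_j|. \tag{16}$$

The right-hand inequality in (15) follows from (13), Jensen's inequality, (16) and (11).

For the left-hand one, the Lipschitz condition, (11) and $\alpha\le1$ give

$$\hat\psi(y)-M_t\le C\rho_t(y)\le C\sigma_t(y)^2.$$

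Together with (14) and (16), this yields

$$W_t\ge V(\hat\psi(y))+\Big(\frac{\delta v_1}{\sqrt{2\pi}}-v_2\epsilon\Big)\sigma_t(y)-C'_\epsilon\,\sigma_t(y)^2.$$

Choose first $\epsilon$ and then $r$ small enough, and use (11). ∎

(i) Since $\Gamma$ is compact, $\eta_t\to0$. Let $\tilde x$ be a limit point of the path, and let $y\in\Gamma$ satisfy $|y-\tilde x|<r$. Then $\rho_t(y)\le r$ for large $t$. Taking limits in (15) along a subsequence with $x_{t+1}\to\tilde x$ gives $\hat\psi(y)\le\hat\psi(\tilde x)$.

(ii) By (i) and (R), $x_t\to x^*$. Put

$$D(x)=V(\hat\psi(x^*))-V(\hat\psi(x)),\qquad n=m(1-H/\kappa).$$

Then $D(x)$ lies between two positive multiples of $|x-x^*|^\kappa$, and $\beta=H/n$. Note that $\beta\le1$, with equality only if $m=\alpha=\kappa=1$. By (15), there is $t_0$ such that, for $t\ge t_0$ and $y\in\Gamma$ with $|y-x^*|\le r/2$,

$$c\,\rho_t(y)^H-D(y)\ \le\ C\,\eta_{t+1}^H-D(x_{t+1}). \tag{17}$$

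It suffices to show that $\mathcal L_T$ is of exact order $\sum_{t\le T}t^{-\beta}$.

*Upper bound.* Taking $y=x^*$ in (17) gives $D(x_t)\le C\eta_t^H$ for $t>t_0$. Fix $0<\epsilon\le\operatorname{diam}\Gamma$ and consider the dates $t>t_0$ with $\epsilon/2<\eta_t\le\epsilon$. The corresponding actions are more than $\epsilon/2$ apart and lie within $C\epsilon^{H/\kappa}$ of $x^*$. Comparing volumes, their number is at most

$$C\big(\epsilon^{H/\kappa}/\epsilon\big)^m=C\epsilon^{-n}.$$

Summing over dyadic scales, at most $C\epsilon^{-n}$ dates $t>t_0$ have $\eta_t\ge\epsilon$. The $j$-th largest of these $\eta_t$ is therefore at most $Cj^{-1/n}$. It follows that $\mathcal L_T\le C\sum_{j\le T}j^{-\beta}$.

*Lower bound.* Let $c$ be the constant in (17). Choose $b>0$ so small that $D\le(c/2)\epsilon^H$ on the set

$$\Gamma_\epsilon=\{y\in\Gamma:\ |y-x^*|\le b\,\epsilon^{H/\kappa}\}.$$

Since $\Gamma$ is convex with non-empty interior, $\Gamma_\epsilon$ has volume at least $c_1\epsilon^{m-n}$ for small $\epsilon$. The balls of radius $\epsilon$ around the points of $S_t$ have total volume at most $C_1t\epsilon^m$.

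Take $\epsilon=(2C_1t/c_1)^{-1/n}$ with $t$ large. The balls then cannot cover $\Gamma_\epsilon$, so some $y\in\Gamma_\epsilon$ has $\rho_t(y)\ge\epsilon$. For this $y$, (17) gives $C\eta_{t+1}^H\ge(c/2)\epsilon^H$. Thus $\eta_t\ge c_2t^{-1/n}$ for all large $t$.

For large $T$, the actions taken at dates $T/2<t\le T$ are consequently at least $c_2T^{-1/n}$ apart. If $b'>0$ is small enough, at most $T/4$ of them fit in the ball of radius $b'T^{1/m-1/n}$ around $x^*$. Each of the others produces a loss of at least

$$c\,T^{\kappa(1/m-1/n)}=c\,T^{-\beta}.$$

These dates therefore contribute at least $cT^{1-\beta}$ to $\mathcal L_T$. This is the desired bound if $\beta<1$. If $\beta=1$, adding over dyadic blocks of dates gives $\mathcal L_T\ge c\log T$. ∎

**Proof of Theorem 4:**

Since perceptions are unbiased, $f_t=\hat\psi$ for all $t$. Let $R=\operatorname{diam}\Gamma$, and let $L\le1$ be a Lipschitz constant of $\hat\psi$. Choose $b$ so that (9) holds for $|a-\hat\psi(x_0)|\le R$ and $\sigma^2\le R^\alpha$. Require in addition that

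$$v_2LR^{1-\alpha}\le bc_0.$$

Since $|x-y|\le R^{1-\alpha}d(x,y)$, inequality (9) shows that every action satisfies (1). In the same way, by (11),

$$V(\hat\psi(x))\le V(M_t)+v_2L\rho_t(x)\le V(M_t)+b\,\sigma_t(x)^2\quad\text{for all }x\in\Gamma.$$

Let $\delta\le1/2$ and write $\sigma=\sigma_t(x_{t+1})$. Combining the last inequality with (9) and (13) gives

$$W_t-V(M_t)\le12\,\delta v_2\,\sigma-b\,\sigma^2. \tag{18}$$

Now let $t<T_\delta$, so that $\sigma_t(x^*)\ge\sqrt{c_0}\,\varepsilon^H$. Consider the segment from a best action in $S_t$ to $x^*$. On this segment $\hat\psi\ge M_t$, by quasi-concavity, and $\sigma_t$ varies continuously from $0$ to $\sigma_t(x^*)$. For small $\delta$, the segment thus contains a point $y$ with $\sigma_t(y)=\delta v_1/(v_3\sqrt{2\pi})$. By (14),

$$W_t-V(M_t)\ge\frac{\delta^2v_1^2}{4\pi v_3}. \tag{19}$$

Together, (18) and (19) place $\sigma$ between two positive multiples of $\delta$. By (11), this proves the bounds on $\eta_{t+1}$ in (6).

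The distance from $x^*$ to the set of actions tried falls by at most $\eta_t$ at date $t$. Hence $T_\delta\ge(|x_0-x^*|-\varepsilon)/(C\delta^{2/\alpha})$. Finally, the actions tried up to $T_\delta$ are at least $c\delta^{2/\alpha}$ apart, and $\Gamma$ can contain at most $C\delta^{-2m/\alpha}$ such points. ∎
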